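\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ev}{Ev}
\DeclareMathOperator{\Od}{Od}
\DeclareMathOperator{\vech}{vech}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hK}{\widehat{K}}

\title{A rate optimal moment estimator of the correlation kernel matrix of an arbitrary determinantal point process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract}: We construct an explicit moment estimator of the symmetric correlation kernel of a Determinantal Point Process (DPP) on $d$ items. It needs no assumption on the kernel and no tuning. From $T$ observations, it recovers every product of entries along a cycle at rate $T^{-1/2}$, uniformly over all kernels. We deduce strong consistency, explicit large deviation bounds and, after one scoring step, asymptotic efficiency. We also show that the minimax rate for the kernel is $T^{-1/(2k)}$ near a kernel with $k$ irreducible blocks, and $T^{-1/(2d)}$ over all kernels. The estimator attains all these rates. The exact asymptotic constant of the global minimax risk is also obtained.

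\section{Introduction}

A Determinantal Point Process (DPP) on $\{1,\dots,d\}$ is a model for $d$ negatively dependent binary variables. Its parameter is a symmetric matrix $K$, the correlation kernel, which is identified up to simultaneous changes of sign of rows and columns. The maximum likelihood estimator (MLE) based on $T$ observations is asymptotically normal when $K$ is irreducible. For reducible kernels, the published guarantee is the rate $T^{-1/6}$ \citep{bmruA,bmruB}. These results concern a fixed kernel, and computing the MLE is NP-hard \citep{grigorescu}.

Moment methods avoid the numerical difficulty, but restrict the kernel. \citet{urschel} need a known lower bound on the nonzero entries. \citet{gl} obtain a closed form estimator from the moments of order at most three. Their estimator is consistent if one row of $K$ has no zero, and asymptotically normal if $K$ has no zero at all. At a zero entry its error is of order $T^{-1/4}$. Their large deviation bound involves an unspecified function of the true kernel.

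This paper removes these restrictions and determines the best possible rates. We construct a moment estimator, computable in polynomial time, with the following properties: $i)$ it estimates all products of entries along cycles at rate $T^{-1/2}$, with a finite sample bound which is the same for every kernel (Proposition \ref{main}, our main result); $ii)$ it is always strongly consistent, and has rate $T^{-1/2}$ on each irreducible block, zero entries included; $iii)$ one scoring step makes it asymptotically normal and efficient on each block, when the eigenvalues of $K$ are in $(0,1)$; $iv)$ it attains the minimax rate, which we show to be $T^{-1/(2k)}$ near such a kernel with $k$ blocks, and $T^{-1/(2d)}$ over all kernels. In the global case the upper and lower bounds differ by a factor independent of both $T$ and $d$. Moreover, for fixed $d$, the minimax risk in the entrywise maximum norm is asymptotically equivalent to
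$$
T^{-1/(2d)}\,\max_{x>0}\,x\,\Phi(-2x^d),
$$
where $\Phi$ is the standard normal distribution function.

The paper is organized as follows. Section 2 recalls the model. Section 3 shows how to reconstruct a kernel from approximate moments. Section 4 applies the reconstruction to sample moments. Section 5 derives the large deviation bounds and the minimax rates. Section 6 relates the results to earlier work, and Section 7 concludes. Two longer proofs are given in the appendices.

\section{The DPP model}

Let $d\ge3$. We denote by $\cK$ the set of real symmetric $d\times d$ matrices with eigenvalues in $[0,1]$, and by $\cK^\circ$ the subset with eigenvalues in $(0,1)$. A binary vector $X=(X_1,\dots,X_d)$ follows the DPP with kernel $K\in\cK$ if $\PP[X_i=1,\ \forall i\in s]=\det K_s$ for each $s\subseteq\{1,\dots,d\}$, where $K_s$ is the principal submatrix indexed by $s$. By multilinearity, $\EE\prod_{i\in s}(X_i-c_i)=\det(K-\diag c)_s$ for any vector $c$. Hence the elementary probabilities are:
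\begin{equation}\label{pmf}
p_K(x)=(-1)^{d-\sum_i x_i}\det\big(K-\diag(1-x)\big),\qquad x\in\{0,1\}^d,
\end{equation}
and the centered moments are:
\begin{equation}\label{mu}
\mu_s(K):=\EE\prod_{i\in s}(X_i-K_{ii})=\det A_s,
\end{equation}
where $A$ is the matrix $K$ with its diagonal set to zero. In particular $\mu_{\{i,j\}}=-K_{ij}^2$. Note that $|K_{ij}|\le1/2$ for $i\ne j$, since $K-I_d/2$ has spectral norm at most $1/2$.

Two kernels define the same DPP if and only if they are \emph{D-similar}, that is, $K'=DKD$ for a diagonal matrix $D$ with diagonal entries $\pm1$ \citep{rising}. Following \citet{urschel} and \citet{gl}, we measure errors by the pseudo-distance:
$$
\rho(K,K')=\min_D\max_{i,j}|(DKD-K')_{ij}|.
$$

For a pair $e=\{i,j\}$ we write $K_e=K_{ij}$. The graph $G(K)$ has as edges the pairs with $K_e\neq0$, and $G_\alpha(K)$ those with $|K_e|\ge\alpha$. The connected components of $G(K)$ are the \emph{blocks} of $K$, and $K$ is \emph{irreducible} if it has one block. For $1\le k\le d$ and $0<\alpha\le1$, we set:
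$$
\cK(k,\alpha)=\{K\in\cK:\ G_\alpha(K)\text{ has at most $k$ connected components}\}.
$$
Thus $\cK(d,\alpha)=\cK$. For a path $P$, let $\pi_P(K)=\prod_{e\in P}K_e$. For a cycle $C=(i_1,\dots,i_m)$ of $|C|=m$ distinct indices, the \emph{cycle product} is:
$$
\pi_C(K)=K_{i_1i_2}K_{i_2i_3}\cdots K_{i_mi_1}.
$$
We allow $m=1$ and $m=2$, which give $K_{ii}$ and $K_{ij}^2$, although the cycles of a graph have $m\ge3$ as usual. Cycle products are invariant by D-similarity. Every invariant polynomial in $K$ is a polynomial in them, because a multigraph with even degrees is a union of cycles.

\section{Identification from approximate moments}

Consider an array $u=(u_s)$ indexed by the nonempty subsets, with $u_{\{i\}}\in[0,1]$ and $u_{\{i,j\}}\ge-1/4$. We say that $u$ is \emph{$\delta$-accurate} for $K$ if:
\begin{equation}\label{acc}
|u_{\{i\}}-K_{ii}|\le\delta\ \text{ for all } i,\qquad |u_s-\mu_s(K)|\le2^{|s|-2}\delta\ \text{ for } |s|\ge2.
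\end{equation}
We write $u_P$ or $u_C$ when $s$ is the vertex set of a path $P$ or a cycle $C$. Two numerical constants are used throughout:
$$
\theta=1/400,\qquad \Lambda=1000.
$$

\subsection{The reconstruction}

A small entry $K_{ij}$ is poorly determined by its square. It is better determined by the moment of a path from $i$ to $j$, in which it appears linearly. However, its coefficient in this moment is a minor, which may vanish by cancellation. We prevent this by penalizing each additional edge of the path by the factor $\theta$.

\paragraph{Step 1: paths.} Let $w_{ij}=\sqrt{\max(0,-u_{\{i,j\}})}\in[0,1/2]$. Give each pair $e$ with $w_e>0$ the length $-\ln(\theta w_e)>0$, and call a shortest path a \emph{geodesic}. For a path $P$ with $p$ edges, set:
$$
w_P=\prod_{e\in P}w_e,\qquad W(P)=\theta^{p-1}w_P.
$$
The geodesics from $i$ to $j$ are the paths that maximize $W(P)$. We denote the maximum by $W_{ij}$, with $W_{ij}=0$ if there is no path. Let $G$ be the graph of those edges which are themselves geodesics. Subpaths of geodesics are geodesics, so all geodesics lie in $G$.

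\paragraph{Step 2: entries along geodesics.} We attach a number $z(P)$ to a geodesic $P=(v_0,\dots,v_m)$ by recursion on $m$. If $m=1$, then $z(P)=w_P$. If $m\ge2$, let $Z_P(x)$ be the symmetric matrix indexed by $0,\dots,m$, with zero diagonal, with entry $x$ at $(0,m)$, and with entry $z(v_a,\dots,v_b)$ at every other position $a<b$. Then:
\begin{equation}\label{z}
z(P)=\mathop{\rm arg\,min}_{|x|\le2W(P)}\big|\det Z_P(x)-u_P\big|,
\end{equation}
where the smallest minimizer is taken in case of a tie. Since $\det Z_P(x)$ has degree at most two in $x$, this number has a closed form. It does not depend on the orientation of $P$.

\paragraph{Step 3: signs of cycles.} Compute a minimum cycle basis $\mathcal B$ of $G$, that is, a set of cycles of minimal total length that forms a basis of the cycle space modulo 2. This takes polynomial time \citep{horton}. Such a basis has two standard properties:\footnote{If the expansion of a cycle contained a longer basis cycle, exchanging the two would shorten the basis. This gives (B1). If two vertices of $C\in\mathcal B$ were joined by a path shorter than both arcs of $C$, then $C$ would be the sum of two shorter closed walks. By (B1) it would be a sum of shorter basis cycles, which is impossible. This gives (B2).}
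\begin{itemize}
\item[(B1)] every closed walk of $G$ is, modulo 2, a sum of basis cycles none of which is longer than the walk;
\item[(B2)] any two vertices of a basis cycle are joined by an arc of this cycle which is a geodesic.
\end{itemize}
For $C\in\mathcal B$, mark one edge of $C$. For each pair $\{i,j\}$ of its vertices, choose a geodesic arc, taking the edge itself if $i,j$ are neighbors on $C$. Let $Z_C^+$ be the symmetric matrix with zero diagonal whose $(i,j)$ entry is the value of $z$ on this arc. Let $Z_C^-$ be obtained by changing the signs of the entries whose arc contains the marked edge. Set:
\begin{equation}\label{sigma}
\sigma_C=(-1)^{|C|-1}\sgn\Big(u_C-\frac{\det Z_C^++\det Z_C^-}{2}\Big),
\end{equation}
with $\sigma_C=1$ if the argument of $\sgn$ is zero.

\paragraph{Step 4: the matrix.} Choose signs $\eta_e=\pm1$ on the edges of $G$ such that $\prod_{e\in C}\eta_e=\sigma_C$ for all $C\in\mathcal B$. This is a linear system modulo 2 with independent equations, so it has a solution. For each pair $i\neq j$, choose a geodesic $P_{ij}$. The output $\hK=\hK(u)$ is the symmetric matrix:
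\begin{equation}\label{output}
\hK_{ii}=u_{\{i\}},\qquad \hK_{ij}=z(P_{ij})\prod_{e\in P_{ij}}\eta_e,
\end{equation}
with $\hK_{ij}=0$ if $W_{ij}=0$.

\medskip
All choices are made by any fixed rule. There are $O(d^2)$ paths $P_{ij}$ and basis cycles, each with $O(d^2)$ subpaths. Thus the numbers of moments read and of operations are polynomial in $d$. The value of $\delta$ is not used. Note also that $|\hK_{ij}|\le1/2$ for $i\ne j$, so that $\rho(\hK,K)\le1$ for all $K\in\cK$.

\begin{exm}\label{ex}
Let $d=3$, $K_{12}K_{13}\neq0$ and $K_{23}=0$. For small $\delta$, the geodesic from 2 to 3 is $(2,1,3)$, and \eqref{z} gives $u_{\{1,2,3\}}/(2w_{12}w_{13})=O(\delta)$. \citet{gl} use the moment of order three for the sign only. They take $w_{23}$ as the magnitude, which can be of order $\sqrt\delta$.
\end{exm}

\subsection{Stability}

\begin{prop}\label{stab}
Let $u$ be $\delta$-accurate for $K\in\cK$, and $\hK=\hK(u)$. Then, for every cycle $C$:
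\begin{equation}\label{cyc}
|\pi_C(\hK)-\pi_C(K)|\le\Lambda^{|C|-1}\delta,
\end{equation}
and, for every path $P$ with $p\ge1$ edges from $i$ to $j$:
\begin{equation}\label{mag}
|\pi_P(K)|\cdot\big||\hK_{ij}|-|K_{ij}|\big|\le\Lambda^{p}\delta.
\end{equation}
\end{prop}
\begin{proof}
See Appendix A.
\end{proof}

The right hand sides do not depend on $K$ or on $d$. We now convert these inequalities into bounds for $\rho$.

\begin{prop}\label{rho}
Under the conditions of Proposition \ref{stab}:
\begin{itemize}
\item[$i)$] if $G_\alpha(K)$ has a spanning tree of diameter $\ell$, then $\rho(\hK,K)\le3(\Lambda/\alpha)^\ell\delta$;
\item[$ii)$] if $K\in\cK(k,\alpha)$, $0<\epsilon\le\alpha$ and $\Lambda^d\delta\le\epsilon^k\alpha^{d-k}$, then $\rho(\hK,K)\le3\epsilon$;
\item[$iii)$] in all cases, $\rho(\hK,K)\le3\Lambda\delta^{1/d}$.
\end{itemize}
\end{prop}
\begin{proof}
We can assume $\delta>0$. We use the following \emph{forest argument}. Suppose that $\big||\hK_{ij}|-|K_{ij}|\big|\le\epsilon$ for all $i,j$. Let $F$ be a forest such that every pair $e\notin F$ with $|K_e|>\epsilon$ closes with $F$ a cycle $C$ satisfying $\pi_C(\hK)\pi_C(K)>0$. Choose $D$ such that $(D\hK D)_eK_e\ge0$ on $F$. The same inequality then holds for all pairs with $|K_e|>\epsilon$, so their error is at most $\epsilon$. The error on the other pairs is at most $3\epsilon$. Hence $\rho(\hK,K)\le3\epsilon$.

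$i)$ Let $F$ be the tree and $\epsilon=(\Lambda/\alpha)^\ell\delta$. The magnitudes are within $\epsilon$ by \eqref{mag}. A pair with $|K_e|>\epsilon$ closes a cycle with $m\le\ell+1$ edges and $|\pi_C(K)|>\epsilon\alpha^{m-1}\ge\Lambda^{m-1}\delta$. Its sign is correct by \eqref{cyc}.

$ii)$ For $k=1$, apply $i)$ with $\ell\le d-1$. For $k\ge2$, \eqref{cyc} with $|C|=2$ shows that the magnitudes are within $\sqrt{\Lambda\delta}\le\epsilon$. Extend a spanning forest of $G_\alpha(K)$ to a spanning forest $F$ of $G_\epsilon(K)$. This adds at most $k-1$ edges. A cycle closed by an edge of $G_\epsilon(K)$ has therefore at most $k$ edges outside $G_\alpha(K)$, and $|\pi_C(K)|\ge\epsilon^k\alpha^{d-k}>\Lambda^{|C|-1}\delta$.

$iii)$ Apply $ii)$ with $k=d$, $\alpha=1$ and $\epsilon=\Lambda\delta^{1/d}$. If $\epsilon>1$, the bound is trivial.
\end{proof}

These results also make the identification of the model quantitative. Let us note two facts about $f_c(x)=\prod_{i\in s}(x_i-c_i)$, for $x\in\{0,1\}^d$ and $c,c'\in[0,1]^d$:
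\begin{equation}\label{range}
\max f_c-\min f_c\le1,\qquad |f_c-f_{c'}|\le\sum_{i\in s}|c_i-c_i'|.
\end{equation}
The first holds because $|f_c(x)|+|f_c(y)|\le c_i+(1-c_i)$ when $x_i\ne y_i$ for some $i\in s$. The second follows by changing one factor at a time.

\begin{coro}\label{tv}
Let $K,K'\in\cK$ and $v=\TV(p_K,p_{K'})=\frac12\sum_x|p_K(x)-p_{K'}(x)|$. The conclusions of Propositions \ref{stab} and \ref{rho} hold with $K'$ in place of $\hK$ and $\delta=3v$. In particular:
$$
|\pi_C(K')-\pi_C(K)|\le3\Lambda^{|C|-1}v,\qquad \rho(K,K')\le3\Lambda(3v)^{1/d}.
$$
\end{coro}
\begin{proof}
Let $u$ consist of the exact means and centered moments of $K'$. It is $0$-accurate for $K'$, so $\hK(u)$ is D-similar to $K'$. We have $|K_{ii}-K'_{ii}|\le v$ and, by \eqref{range}, $|\mu_s(K)-\mu_s(K')|\le(|s|+1)v$. Hence $u$ is $3v$-accurate for $K$.
\end{proof}

\section{Statistical inference}

We observe i.i.d. vectors $(X_{t,1},\dots,X_{t,d})$, $t=1,\dots,T$, from the DPP with true kernel $K_0$. Our estimator is $\hK_T=\hK(\widehat u)$, where:
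$$
\widehat u_{\{i\}}=\bar X_i=\frac1T\sum_{t=1}^TX_{t,i},\qquad \widehat u_s=\frac1T\sum_{t=1}^T\prod_{i\in s}(X_{t,i}-\bar X_i),\quad |s|\ge2.
$$
Only the moments requested by the reconstruction have to be computed.

\subsection{A uniform finite sample bound}

Let $\delta_T$ be the smallest $\delta$ for which $\widehat u$ is $\delta$-accurate for $K_0$.

\begin{prop}\label{main}
For every $K_0\in\cK$, $T\ge1$ and $\delta>0$:
\begin{equation}\label{conc}
\PP[\delta_T>\delta]\le4d\,e^{-T\delta^2/8}.
\end{equation}
Consequently, for any $\gamma\in(0,1)$, with probability at least $1-\gamma$:
$$
|\pi_C(\hK_T)-\pi_C(K_0)|\le\Lambda^{|C|-1}\sqrt{\frac{8\ln(4d/\gamma)}{T}}\qquad\text{for all cycles }C.
$$
\end{prop}
\begin{proof}
Let $\widetilde\mu_s=T^{-1}\sum_t\prod_{i\in s}(X_{t,i}-K_{0,ii})$ and $y=de^{-T\delta^2/8}$. We can assume $y\le1$. By \eqref{range} and Hoeffding's inequality, the bounds $|\widetilde\mu_s-\mu_s(K_0)|\le\sqrt{|s|}\,\delta/4$ hold for all nonempty $s$, except with probability at most:
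$$
2\sum_{n\ge1}\binom dn e^{-nT\delta^2/8}\le2(e^y-1)\le4y.
$$
When they hold, $|\bar X_i-K_{0,ii}|\le\delta/4$. For $|s|=n\ge2$, \eqref{range} then gives $|\widehat u_s-\mu_s(K_0)|\le(n+\sqrt n)\delta/4\le2^{n-2}\delta$. This proves \eqref{conc}. The second claim follows from \eqref{cyc}.
\end{proof}

Thus every identifiable polynomial function of the kernel, such as a principal minor or an elementary probability, is estimated by plug-in at rate $T^{-1/2}$, uniformly on $\cK$.

\subsection{Consistency and asymptotic efficiency}

As in \citet{gl}, we select a pseudo-true kernel in the identified set, so that the limit theorems involve no unknown matrix $D$. The \emph{first forest} of a graph is obtained by scanning its edges in lexicographic order and keeping those that close no cycle. Let $K_0^*$ be the unique matrix D-similar to $K_0$ which is positive on the first forest of $G(K_0)$. If the first row of $K_0$ has no zero, this is their pseudo-true kernel.

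Let $\widehat G_T$ be the graph of the pairs with $w_e>T^{-1/8}$. Let $\hK_T^*$ be a matrix D-similar to $\hK_T$ which is nonnegative on the first forest of $\widehat G_T$.

\begin{prop}\label{cons}
Let $K_0\in\cK$. Almost surely, $\widehat G_T=G(K_0)$ for large $T$, and $\hK_T^*\to K_0^*$. Moreover:
$$
\hK^*_{T,ij}-K^*_{0,ij}=
\begin{cases}
O_P(T^{-1/2}),&\text{if $i,j$ are in the same block of $K_0$},\\
O_P(T^{-1/4}),&\text{otherwise}.
\end{cases}
$$
\end{prop}
\begin{proof}
By \eqref{conc}, $\delta_T=O_P(T^{-1/2})$, and by the Borel--Cantelli lemma, $\delta_T=O(\sqrt{\ln T/T})$ almost surely. Since $|w_e^2-K_{0,e}^2|\le\delta_T$, the graph is eventually correct. By \eqref{cyc}, $\hK_T$ is eventually nonzero on the edges of $G(K_0)$ and gives the correct sign to all its cycles. Then $\hK_T^*$ and $K_0^*$ have the same signs on $G(K_0)$, and the error of each entry equals the error of its magnitude. This is $O(\delta_T)$ within a block by \eqref{mag}, and at most $\sqrt{\Lambda\delta_T}$ between blocks by \eqref{cyc}.
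\end{proof}

We can now apply Le Cam's one-step method \citep[Section 5.7]{vdv}. For each component $B$ of $\widehat G_T$, let $\beta=\vech K_B$ be the vector of free entries, and let $\psi_t(\beta)=\nabla_\beta\ln p_{K_B}(X_{t,B})$. By \eqref{pmf}, the coordinates of $\psi_t$ are the entries of $(K_B-\diag(1-X_{t,B}))^{-1}$, doubled off the diagonal. With $\widehat\beta=\vech\hK^*_{T,B}$, define:
\begin{equation}\label{onestep}
\vech\widetilde K_{T,B}=\widehat\beta+\Big(\sum_t\psi_t(\widehat\beta)\psi_t(\widehat\beta)'\Big)^{-1}\sum_t\psi_t(\widehat\beta).
\end{equation}
No update is made if one of the inverses does not exist. The entries of $\widetilde K_T$ between different components are set to zero.

\begin{prop}\label{eff}
For every $K_0\in\cK^\circ$, $\sqrt T(\widetilde K_T-K_0^*)$ converges in distribution to a centered normal matrix. The limit vanishes outside the blocks of $K_0$, and its blocks are independent. On a block $B$, its covariance is $J_B^{-1}$, where $J_B$ is the Fisher information matrix at $K^*_{0,B}$. In particular, $\widetilde K_T$ is asymptotically efficient at every irreducible $K_0\in\cK^\circ$.
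\end{prop}
\begin{proof}
By Proposition \ref{cons}, the components are eventually the true blocks, and $\widehat\beta-\beta_0=O_P(T^{-1/2})$, where $\beta_0=\vech K^*_{0,B}$. The Fisher information of a DPP with eigenvalues in $(0,1)$ is invertible if and only if the kernel is irreducible \citep[Theorem 8]{bmruA}.\footnote{The theorem is stated for the parameter $K(I-K)^{-1}$. This is a smooth reparametrization which preserves the blocks.} Thus $J_B$ is invertible. The sample space is finite, and the probabilities are smooth and positive near $\beta_0$. Hence $T^{-1}\sum_t\psi_t(\widehat\beta)\psi_t(\widehat\beta)'\to J_B$, and a Taylor expansion gives:
$$
\frac1T\sum_t\psi_t(\widehat\beta)=\frac1T\sum_t\psi_t(\beta_0)-J_B(\widehat\beta-\beta_0)+O_P(T^{-1}).
$$
Therefore $\sqrt T(\vech\widetilde K_{T,B}-\beta_0)=J_B^{-1}T^{-1/2}\sum_t\psi_t(\beta_0)+o_P(1)$. The subvectors $X_{t,B}$ of different blocks are independent, and the central limit theorem applies.
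\end{proof}

Propositions \ref{cons} and \ref{eff} concern a fixed kernel. The next section shows which rates can hold uniformly.

\section{Large deviation and minimax rates}

\subsection{Large deviation}

Let $T^*(k,\alpha,\epsilon)$ be the smallest sample size for which some estimator has error $\rho<\epsilon$ with probability at least $2/3$, for every kernel of $\cK(k,\alpha)$.

\begin{prop}\label{ld}
\begin{itemize}
\item[$i)$] If $K_0\in\cK(k,\alpha)$ and $0<\epsilon\le\alpha$, then for every $T$:
$$
\PP[\rho(\hK_T,K_0)>3\epsilon]\le4d\exp\Big(-\frac{T\epsilon^{2k}\alpha^{2(d-k)}}{8\Lambda^{2d}}\Big).
$$
The choice $k=d$, $\alpha=1$ covers all kernels.
\item[$ii)$] If $|K_{0,1j}|\ge\alpha$ for all $j\ge2$, the same probability is at most $4d\exp(-T\epsilon^2\alpha^4/(8\Lambda^4))$, for every $\epsilon>0$.
\item[$iii)$] There is a numerical constant $c$ such that, for $0<\epsilon<\alpha\le1/8$:
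$$
c^{-d}\le T^*(k,\alpha,\epsilon)\,\epsilon^{2k}\alpha^{2(d-k)}\le c^d.
$$
\end{itemize}
\end{prop}
\begin{proof}
Parts $i)$ and $ii)$ follow from Proposition \ref{rho} and \eqref{conc}. The upper bound in $iii)$ follows from $i)$ applied to $\epsilon/4$.

For the lower bound we use the pair of cycle kernels of \citet{urschel}, with unequal weights. Let $K^+$ have diagonal $1/2$, entries $a_1,\dots,a_d\in(0,1/8]$ on the edges of the cycle $(1,\dots,d)$, and zeros elsewhere. Let $K^-$ be obtained by changing the sign of one edge. Then $\rho(K^+,K^-)=2\min_ia_i$. By \eqref{pmf}, $|p_{K^+}(x)-p_{K^-}(x)|=4\prod_ia_i$. The eigenvalues of $K^\pm-\diag(1-x)$ have modulus at least $1/4$, so $p_{K^\pm}(x)\ge4^{-d}$. Let $\chi^2$ be the chi-square divergence between the two DPPs, and $\TV_T$ the total variation distance between the laws of the two samples. Using Pinsker's inequality, we get:
\begin{equation}\label{chi}
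\chi^2\le16\cdot8^d\prod_ia_i^2,\qquad \TV_T\le\sqrt{T\chi^2/2}.
\end{equation}
Take $k$ weights equal to $\epsilon$ and the others equal to $\alpha$. Both kernels are in $\cK(k,\alpha)$. An estimator with the required accuracy forces $\TV_T\ge1/3$, hence $T\ge8^{-d}\epsilon^{-2k}\alpha^{-2(d-k)}/72$.
\end{proof}

\subsection{Minimax rates}

For $\mathcal V\subseteq\cK$, let $R_T(\mathcal V)=\inf_{\bar K}\sup_{K\in\mathcal V}\EE_K\,\rho(\bar K,K)$, where the infimum is over all estimators.

\begin{prop}\label{minimax}
\begin{itemize}
\item[$i)$] For all $d\ge3$ and $T\ge1$:
$$
\tfrac1{10}\,T^{-1/(2d)}\le R_T(\cK)\le\sup_{K\in\cK}\EE_K\,\rho(\hK_T,K)\le6000\,T^{-1/(2d)}.
$$
\item[$ii)$] Let $K_0\in\cK^\circ$ have $k$ blocks. For every small enough neighborhood $\mathcal V$ of $K_0$, there are $c_1,c_2>0$ such that, for all $T\ge1$:
$$
c_1T^{-1/(2k)}\le R_T(\mathcal V)\le\sup_{K\in\mathcal V}\EE_K\,\rho(\hK_T,K)\le c_2T^{-1/(2k)}.
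$$
\end{itemize}
\end{prop}
\begin{proof}
Integrating \eqref{conc} gives $\EE\,\delta_T^2\le8(1+\ln4d)/T\le4^d/T$. The upper bound in $i)$ follows from Proposition \ref{rho} $iii)$ and Jensen's inequality. A small neighborhood of $K_0$ is contained in some $\cK(k,\alpha)$. On this set, Proposition \ref{rho} $ii)$ and $\rho\le1$ give $\rho(\hK_T,K)=O(\delta_T^{1/k})$ uniformly. This proves the upper bound in $ii)$.

For $K,K'\in\mathcal V$, the triangle inequality gives Le Cam's two-point bound:
\begin{equation}\label{lecam}
R_T(\mathcal V)\ge\tfrac12\,\rho(K,K')(1-\TV_T).
\end{equation}
For $i)$, take $K^\pm$ with all $a_i=T^{-1/(2d)}/8$. Then \eqref{chi} gives $\TV_T\le1/8$, and $R_T(\cK)\ge\frac7{64}T^{-1/(2d)}$.

For $ii)$, choose one vertex $v_j$ in each block, and a small $\epsilon>0$. If $k=1$, compare $K_0$ with the kernel obtained by adding $\epsilon$ to a diagonal entry. If $k=2$, compare $K_0$ with the kernel obtained by putting $\epsilon$ on the pair $\{v_1,v_2\}$. If $k\ge3$, put $\epsilon$ on the edges of the cycle $(v_1,\dots,v_k)$, and compare the two kernels which differ by the sign of one of these edges. In all cases the two kernels are at distance $\rho\ge\epsilon$.

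The new edge lies on no cycle of the graph if $k=2$, and each new edge lies only on the new cycle if $k\ge3$. Expanding \eqref{pmf} therefore shows that the probabilities differ by $O(\epsilon^k)$. They are bounded away from zero, so $\chi^2=O(\epsilon^{2k})$. We conclude by \eqref{lecam}, with $\epsilon$ a small multiple of $T^{-1/(2k)}$.
\end{proof}

The estimator does not use $k$, so it adapts to all these rates. In the global problem, the constant can also be determined.

\begin{prop}\label{exact}
For every $d\ge3$:
$$
\lim_{T\to\infty}T^{1/(2d)}R_T(\cK)=\max_{x>0}\,x\,\Phi(-2x^d).
$$
The limit is attained by an explicit modification of $\hK_T$.
\end{prop}
\begin{proof}
See Appendix B.
\end{proof}

\section{Comparison with the literature}

\paragraph{Moment estimators.} Propositions \ref{cons}, \ref{eff} and \ref{ld} extend the consistency, normality and large deviation results of \citet[Propositions 4, 5 and 7]{gl} to kernels with any pattern of zeros, with an efficient variance and an explicit exponent. There is a gain even when the first row has no zero. In Example \ref{ex}, their estimates of $K_{23}$ and of $K_{12}K_{23}K_{31}$ are of order $T^{-1/4}$ with probability tending to $1/2$ (see their Section 6.2). Ours are of order $T^{-1/2}$.

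\citet{urschel} assume that all nonzero off-diagonal entries have modulus at least a known $\alpha$. If the cycles with at most $\ell$ edges span the cycle space of $G(K_0)$, their method needs of the order of $(\alpha^{-2}\epsilon^{-2}+\ell(4/\alpha)^{2\ell})\ln d$ observations. The use of a minimum cycle basis and of a linear system modulo 2 is their idea. Their assumption lets them recover the graph and work with cycles without chords, for which the determinant has a simple expansion. Without it, the graph cannot be recovered uniformly, and chords of all sizes have to be taken into account. This is the purpose of the penalized lengths, of the recursion \eqref{z} and of the test \eqref{sigma}.

\paragraph{Likelihood and related methods.} \citet[Theorem 16]{bmruA} bound the error of the MLE between blocks by $O_P(T^{-1/6})$, whereas Proposition \ref{cons} gives $O_P(T^{-1/4})$. \citet{baraud} estimates the distribution of an arbitrary DPP, and hence its principal minors, at rate $d\sqrt{\ln T/T}$ by a Bayes-like procedure. For the distribution, his dependence on $d$ is much better than ours. Our results concern the kernel itself, and Corollary \ref{tv} converts any such bound into a bound for the kernel. A gap between pointwise and local minimax rates, similar to the one found here, is known for finite mixtures \citep{hk}.

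\begin{rem}
The MLE over $\cK$ also attains the rates in $T$ of Proposition \ref{minimax}. Indeed, the Kullback--Leibler divergence from the empirical distribution to the fitted one is at most its divergence to $p_{K_0}$, whose expectation is at most $2^d/T$. Pinsker's inequality and Corollary \ref{tv} then apply.
\end{rem}

\paragraph{Principal minor assignment.} \citet{rising} reconstruct a symmetric matrix from its exact principal minors by means of the signs of cycles. \citet{bu} treat approximate minors of magnitude-symmetric matrices, for sufficiently generic matrices and small errors. \citet{ls} show that cycle products are integral over the ring generated by the principal minors. Proposition \ref{stab} gives, for real symmetric kernels, a Lipschitz bound with no genericity condition.

\section{Concluding remarks}

The kernel of a DPP can be estimated at the optimal rate by an explicit method of moments, whatever its zero or small entries. The cycle products are always estimable at the parametric rate. The slower rates for the kernel arise only when passing from these products to the entries, and the local exponent is determined by the number of blocks.

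The constants $\theta$ and $\Lambda$ were chosen to keep the proofs short. They make the finite sample bounds conservative, and we have not studied the best choice of $\theta$ in practice. Like other moment estimators, $\hK_T$ can have eigenvalues outside $[0,1]$. Replacing it by a nearest point of $\cK$ in the maximum norm is a convex problem, and at most doubles the error $\rho$.

\appendix

\section{Proof of Proposition \ref{stab}}

The result is trivial if $10\delta>1$, and the case $\delta=0$ follows by letting $\delta$ decrease to zero. We therefore assume $0<10\delta\le1$. By \eqref{acc}:
\begin{equation}\label{w}
|w_e^2-K_e^2|\le\delta\qquad\text{for every pair }e.
\end{equation}

In this appendix, $\|\cdot\|$ is the maximal absolute row sum. A matrix $B$ of order $n$ satisfies $|\det B|\le\|B\|^n$. If $\|B-I\|\le1/2$, then $\|B^{-1}\|\le2$ and $|\det B|\ge2^{-n}$, and the determinant is positive when $B$ is real.

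Consider a path or a cycle, with edge weights $w_e\in(0,1/2]$. Suppose that each pair $\{i,j\}$ of its vertices is assigned an arc joining them, which is the edge itself for neighbors. Let $p_{ij}$ be the number of edges of this arc, and $g_{ij}$ the product of their weights. A real symmetric matrix $M$ with zero diagonal, indexed by these vertices, is called \emph{admissible} if:
$$
0.9\le M_{ij}/g_{ij}\le1.1\ \text{ when }p_{ij}=1,\qquad |M_{ij}|/g_{ij}\le2\theta^{p_{ij}-1}\ \text{ when }p_{ij}\ge2.
$$
The admissible matrices form a convex set. In each row, the ratios $|M_{ij}|/g_{ij}$ with $p_{ij}\ge2$ sum to at most $4\theta/(1-\theta)<0.02$.

\subsection{Paths}

\begin{lem}\label{cof}
Let $M$ be admissible for the path $(0,\dots,m)$. For $a<b$, let $c_{ab}$ be the determinant of $M$ with row $b$ and column $a$ deleted. Then:
$$
\frac{c_{0m}}{g_{0m}}\ge2^{-m},\qquad \frac{|c_{ab}|}{g_{ab}}\le8^{m-(b-a)}\,\frac{c_{0m}}{g_{0m}}.
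$$
\end{lem}
\begin{proof}
Let $w_r$ be the weight of $\{r-1,r\}$. Fix $a<b$, let $n=m-(b-a)$, and set:
$$
\phi_i=\prod_{a<r\le\min(i,b)}w_r,\qquad N_{ij}=\phi_iM_{ij}/\phi_j.
$$
The determinant of $N$ with row $b$ and column $a$ deleted is $c_{ab}\phi_a/\phi_b=c_{ab}/g_{ab}$. We have $\phi_i/\phi_j\le1/g_{ij}$ for $j>i$, and $\phi_i/\phi_j\le1$ for $j<i$. Hence $|N_{i,i+1}|\le1.1$, and the moduli of the other entries of row $i$ sum to at most $0.55+0.02$. In particular $\|N\|\le2$.

Let $B_{ab}$ be the submatrix of $N$ with rows $a,\dots,b-1$ and columns $a+1,\dots,b$. Its diagonal entries $N_{i,i+1}$ lie in $[0.9,1.1]$. Those entries $N_{i,i-1}$ that it contains are at most $1.1w_i^2\le0.275$. Thus $\|B_{ab}-I\|\le0.1+0.275+0.02<1/2$. For $(a,b)=(0,m)$, this gives $c_{0m}/g_{0m}=\det B_{0m}\ge2^{-m}$.

In general, after deleting row $b$ and column $a$ and reordering, $N$ becomes:
$$
\begin{pmatrix}B_{ab}&N^{12}\\N^{21}&N^{22}\end{pmatrix},\qquad\text{with }\|N^{12}\|\le1.
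$$
Since $\|B_{ab}^{-1}N^{12}\|\le2$ and $\|N\|\le2$, the Schur complement $N^{22}-N^{21}B_{ab}^{-1}N^{12}$ has norm at most 4. It has order $n$, so $|c_{ab}|/g_{ab}\le4^n\det B_{ab}$.

For $i,j\in[a,b]$, the ratio $\phi_i/\phi_j$ is the same for the pair $(a,b)$ as for the pair $(0,m)$. Hence $B_{ab}$ is a principal submatrix of $B_{0m}$. By Jacobi's identity, $\det B_{ab}/\det B_{0m}$ is a principal minor of order $n$ of $B_{0m}^{-1}$, and so is at most $2^n$.
\end{proof}

\begin{lem}\label{path}
Let $P$ be a geodesic with $m$ edges from $i$ to $j$, such that $W(P)^2\ge10\delta$. Then $\pi_P(K)\ne0$ and:
$$
|z(P)-K_{ij}\sgn\pi_P(K)|\le\frac{32^{m-1}\delta}{w_P}\le\frac{\delta}{W(P)}.
$$
\end{lem}
\begin{proof}
Label the vertices $0,\dots,m$. Each subpath is a geodesic, with $W_{ab}\ge W(P)$. By \eqref{w} and $w_{ab}\le W_{ab}$:
\begin{equation}\label{adm}
\big|w_e-|K_e|\big|\le\delta/w_e\le w_e/10\ \text{ for }e\in P,\qquad K_{ab}^2\le1.1\,W_{ab}^2\ \text{ for }a<b.
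\end{equation}
Thus $\pi_P(K)\neq0$. The statement is invariant by D-similarity, so we can assume that $K$ is positive on the edges of $P$. Let $A$ be the restriction of $K$ to the vertices of $P$, with zero diagonal. It is admissible by \eqref{adm}.

We argue by induction on $m$. The case $m=1$ is contained in \eqref{adm}. Let $m\ge2$, $Z=Z_P(z(P))$ and $h_{ab}=g_{ab}|Z_{ab}-A_{ab}|$. By induction, $h_{ab}\le32^{b-a-1}\delta$ for $(a,b)\ne(0,m)$. We can assume that $\tau=\sgn(Z_{0m}-A_{0m})$ is nonzero.

The matrix $Z_P(x)$ is admissible for $|x|\le2W(P)$. On this interval, $(-1)^m\det Z_P(x)$ has derivative $2c_{0m}>0$. It follows that $\tau(-1)^m(\det Z-u_P)\le0$. Otherwise, moving $x$ slightly from $z(P)$ towards $A_{0m}$ would decrease the criterion \eqref{z}. By \eqref{mu} and \eqref{acc}, we deduce:
$$
\tau(-1)^m(\det Z-\det A)\le2^{m-1}\delta.
$$
By the mean value theorem and Lemma \ref{cof}, the left hand side is at least:
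$$
2\,\frac{c_{0m}}{g_{0m}}\Big(h_{0m}-\sum_{a<b,\ (a,b)\ne(0,m)}8^{m-(b-a)}h_{ab}\Big),
$$
where $c_{0m}$ is evaluated at an admissible matrix between $A$ and $Z$. There are $n+1$ pairs with $b-a=m-n$. Hence:
$$
h_{0m}\le4^{m-1}\delta+32^{m-1}\delta\sum_{n\ge1}\frac{n+1}{4^n}\le32^{m-1}\delta\Big(\frac18+\frac79\Big)\le32^{m-1}\delta.
$$
The second inequality of the lemma follows from $32\theta\le1$.
\end{proof}

\subsection{Cycles}

Consider a cycle $C$ with $m\ge3$ edges, one of which is marked, and let $w_C=\prod_{e\in C}w_e$. For an admissible $M$, let $M^+=M$, and let $M^-$ be obtained by changing the signs of the entries whose arc contains the marked edge. Set:
$$
\Ev(M)=\tfrac12(\det M^++\det M^-),\qquad \Od(M)=\tfrac12(\det M^+-\det M^-).
$$

\begin{lem}\label{evod}
For all admissible $M$ and $M'$:
\begin{align}
|\Ev(M)-\Ev(M')|&\le3^{m-1}\sum_{i\ne j}g_{ij}|M_{ij}-M'_{ij}|,\label{ev}\\
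(-1)^{m-1}\Od(M)&\ge2^{-m-1}w_C,\label{od}
\end{align}
where the sum is over ordered pairs.
\end{lem}
\begin{proof}
In the Leibniz expansion of $\det M$, $\Ev(M)$ retains the permutations $\tau$ without fixed point whose arcs $\{i,\tau(i)\}$ cover the marked edge an even number of times. Each vertex is an endpoint of exactly two of these $m$ arcs. Hence adjacent edges of $C$ are covered with the same parity, and every edge is covered an even number of times. Each edge of one arc thus lies on another arc, so that $\prod_{l\ne i}g_{l\tau(l)}\le g_{i\tau(i)}$. Treating the entries as separate variables, we get at any admissible matrix:
$$
\Big|\frac{\partial\Ev}{\partial M_{ij}}\Big|\le g_{ij}\prod_{l\ne i}\sum_{n\ne l}\frac{|M_{ln}|}{g_{ln}}\le3^{m-1}g_{ij}.
$$
This proves \eqref{ev}, by convexity.

For \eqref{od}, we put a complex multiplier on the marked edge, as in Floquet theory. Orient the cycle as $0,1,\dots,m-1$, with the marked edge from $m-1$ to $0$. For $\zeta\in\mathbb C\setminus\{0\}$, define $M(\zeta)$ by multiplying $M_{ij}$ by $\zeta$ if the arc from $i$ to $j$ crosses the marked edge forwards, and by $1/\zeta$ if it crosses it backwards. The transpose of $M(\zeta)$ is $M(1/\zeta)$. Hence:
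$$
\det M(\zeta)=Q(\zeta+1/\zeta),
$$
for a real polynomial $Q$ of degree at most $m$, and $2\Od(M)=Q(2)-Q(-2)$.

Let us locate the zeros of $Q$. Put $R=1/w_C\ge8$ and $\zeta=Rt^m$, with $1\le|t|\le4$. Let $\phi_i=\prod_{r=1}^i(w_r/t)$, where $w_r$ is the weight of $\{r-1,r\}$. The entry $\phi_iM(\zeta)_{ij}/\phi_j$ equals $M_{ij}t^{p_{ij}}/g_{ij}$ if the arc from $i$ to $j$ runs forwards, and $M_{ij}g_{ij}/t^{p_{ij}}$ if it runs backwards. Thus $M(\zeta)$ is similar to $t(\Pi+E(t))$, where $\Pi$ is the permutation matrix of the forward shift and:
$$
\|E(t)\|\le0.1+0.275+2\sum_{n\ge1}(4\theta)^n+2\sum_{n\ge1}\theta^n<\frac12.
$$
It follows that $|\det M(\zeta)|\ge2^{-m}$ for $R\le|\zeta|\le4^mR$. When $t$ goes once around the unit circle, $t^m\det(\Pi+E(t))$ winds $m$ times around zero, since $E(t)$ can be shrunk to zero without the determinant vanishing. Meanwhile $\zeta$ goes $m$ times around the circle $|\zeta|=R$. So $\det M(\zeta)$ has winding number one on this circle, which $\zeta+1/\zeta$ maps bijectively onto an ellipse, preserving the orientation. By the argument principle, $Q$ has exactly one zero $y_0$ inside the ellipse, and $|y_0|\le R+1$. Its other zeros correspond to $|\zeta|>4^mR$, and have modulus at least $4^mR-1$.

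Write $Q(y)=(y-y_0)Q_1(y)$. For $|y|\le R+1$:
$$
\Big|\frac{Q_1'(y)}{Q_1(y)}\Big|\le\frac{m}{4^mR-R-2}\le\frac1{20R}.
$$
At $y_1=R+1/R$ we have $|Q(y_1)|\ge2^{-m}$, hence $|Q_1(y_1)|\ge2^{-m}/(3R)$. For $y\in[-2,2]$, both $|y-y_0|$ and $|y-y_1|$ are at most $2R$. Therefore:
$$
|Q'(y)|\ge0.9\,|Q_1(y)|\ge0.9\,e^{-0.1}|Q_1(y_1)|\ge\frac{2^{-m}}{4R}.
$$
By the mean value theorem, $|\Od(M)|\ge2^{-m-1}w_C$. The sign of $\Od$ is then constant on the convex set of admissible matrices. For the matrix with entries $w_e$ on $C$ and zeros elsewhere, $\Od=2(-1)^{m-1}w_C$. This proves \eqref{od}.
\end{proof}

\begin{lem}\label{sign}
If $C\in\mathcal B$ has $m$ edges and $\theta^{m-2}w_C\ge10\delta$, then $\sigma_C=\sgn\pi_C(K)$.
\end{lem}
\begin{proof}
Let $P$ be the arc chosen in Step 3 for a pair $\{i,j\}$, and $P'$ the complementary arc. Then $W(P)^2\ge W(P)W(P')=\theta^{m-2}w_C\ge10\delta$, so Lemma \ref{path} applies to $P$. Set $M_{ij}=K_{ij}\sgn\pi_P(K)$ and $M_{ii}=0$. The matrix $M$ is admissible by \eqref{adm}, and $Z_C^+$ is admissible by construction. Since the chosen arcs have at most $m-2$ edges, $g_{ij}|(Z^+_C)_{ij}-M_{ij}|\le32^{m-3}\delta$.

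Let $\sigma=\sgn\pi_C(K)$. A D-similarity which makes $K$ positive on the unmarked edges of $C$ transforms its off-diagonal part, on the vertices of $C$, into $M^\sigma$. Hence the centered moment of these vertices is $\Ev(M)+\sigma\Od(M)$. By \eqref{acc} and \eqref{ev}:
$$
|u_C-\Ev(Z_C^+)-\sigma\Od(M)|\le\big(2^{m-2}+m(m-1)3^{m-1}32^{m-3}\big)\delta\le56\cdot192^{m-3}\delta.
$$
On the other hand, \eqref{od} gives $(-1)^{m-1}\Od(M)\ge2^{-m-1}w_C\ge250\cdot200^{m-3}\delta$. Thus \eqref{sigma} returns $\sigma$.
\end{proof}

\subsection{End of the proof}

\paragraph{Magnitudes.} For each pair $e$, let $U_e=\max(W_e,\sqrt{10\delta})\le1$. We have:
\begin{equation}\label{U}
|K_e|\le2U_e,\qquad|\hK_e|\le2U_e,\qquad\big||\hK_e|-|K_e|\big|\le20\delta/U_e.
\end{equation}
The first two bounds follow from \eqref{w} and Step 2. The third follows from Lemma \ref{path} if $W_e^2\ge10\delta$. Otherwise it follows from the first two, since then $2U_e=20\delta/U_e$.

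For any path $P$ with $p$ edges from $i$ to $j$ in the complete graph:
\begin{equation}\label{tri}
\prod_{e\in P}(2U_e)\le2^p\theta^{1-p}U_{ij}=2\cdot800^{p-1}U_{ij}.
\end{equation}
Indeed, if $U_e=\sqrt{10\delta}$ for some $e\in P$, then $\prod_{e\in P} U_e\le\sqrt{10\delta}\le U_{ij}$. Otherwise, concatenating the geodesics $P_e$ gives a walk from $i$ to $j$, so that $\theta^{p-1}\prod_{e\in P} W_e\le W_{ij}$.

By \eqref{U} and \eqref{tri}, the left hand side of \eqref{mag} is at most $40\cdot800^{p-1}\delta$, which proves \eqref{mag}. Now let $C$ be a cycle with $m\ge2$, the case $m=1$ being immediate. We replace the factors one at a time, and apply \eqref{tri} to the path formed by the other $m-1$ edges. This gives:
\begin{equation}\label{abs}
\big||\pi_C(\hK)|-|\pi_C(K)|\big|\le40m\cdot800^{m-2}\delta.
\end{equation}

\paragraph{Signs.} Suppose that $m\ge3$ and $|\pi_C(K)|>40\cdot800^{m-2}\delta$. Let us show that $\pi_C(\hK)$ has the sign of $\pi_C(K)$. By \eqref{U} and \eqref{tri}, each $e\in C$ satisfies $|K_e|U_e>20\delta$. Since $|K_e|\le2U_e$, this implies $U_e=W_e>\sqrt{10\delta}$ and $|K_e|>\delta/W_e$. By Lemma \ref{path}:
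$$
\sgn z(P_e)=\sgn K_e\cdot\sgn\pi_{P_e}(K)\neq0.
$$
Let $\Gamma$ be the closed walk of $G$ obtained by concatenating the geodesics $P_e$, $e\in C$. Counting its edges with multiplicity, we have:
$$
\theta^{|\Gamma|-2}w_\Gamma=\theta^{m-2}\prod_{e\in C}W_e\ge\theta^{m-2}2^{-m}|\pi_C(K)|>10\delta.
$$
The left hand side is a decreasing function of the length of $\Gamma$. By (B1), $\Gamma$ is therefore, modulo 2, a sum of basis cycles to which Lemma \ref{sign} applies. Hence $\prod_{f\in\Gamma}\eta_f=\sgn\pi_\Gamma(K)$, and \eqref{output} gives:
$$
\sgn\pi_C(\hK)=\sgn\pi_C(K)\cdot\sgn\pi_\Gamma(K)\cdot\prod_{f\in\Gamma}\eta_f=\sgn\pi_C(K).
$$

Thus, for any $m\ge2$, the two cycle products can have opposite signs only if $|\pi_C(K)|\le40\cdot800^{m-2}\delta$. Together with \eqref{abs}, this yields:
$$
|\pi_C(\hK)-\pi_C(K)|\le40(m+2)\,800^{m-2}\delta\le\Lambda^{m-1}\delta,
$$
which is \eqref{cyc}. \qed

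\section{Proof of Proposition \ref{exact}}

Let $r=T^{-1/(2d)}$ and $L=\ln T$, so that $r^d=T^{-1/2}$. The dimension is fixed, $T$ is large, and all $O$ and $o$ terms are uniform in the kernel.

\paragraph{Lower bound.} Fix $x>0$, and take the kernels $K^\pm$ of the proof of Proposition \ref{ld}, with all $a_i=xr/2$. Then $\rho(K^+,K^-)=xr$. At each of the $2^d$ outcomes, both probabilities tend to $2^{-d}$, and they differ by $4(x/2)^dT^{-1/2}$. Thus $T\chi^2\to16x^{2d}$. By a second order expansion and the central limit theorem, the log-likelihood ratio of the sample converges to $N(\pm8x^{2d},16x^{2d})$ under $K^\pm$. Hence $1-\TV_T\to2\Phi(-2x^d)$, and \eqref{lecam} gives $\liminf R_T(\cK)/r\ge x\Phi(-2x^d)$.

\paragraph{The modified estimator.} Let $\mathcal E$ be the event that there is a cycle $C$ through all $d$ vertices such that:
$$
r/L\le w_e\le rL^d\ \text{ for }e\in C,\qquad w_e\le rL^{-d^2}\ \text{ for }e\notin C.
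$$
Outside $\mathcal E$, we use $\hK_T$. On $\mathcal E$, let $A^+$ be the symmetric matrix with entries $w_e$ on $C$ and zeros elsewhere, and let $A^-$ be obtained by changing the sign of one edge. With $V=\{1,\dots,d\}$, we choose the matrix whose determinant is closer to $\widehat u_V$, and add the diagonal $(\bar X_i)$.

Let $K$ be the true kernel and $\Omega=\{\delta_T\le\sqrt{8L}\,r^d\}$. By \eqref{conc}, the complement of $\Omega$ contributes at most $4d/T=o(r)$ to the risk. On $\Omega$, both $w_e$ and $|\hK_{T,e}|$ are within $\sqrt{\Lambda\delta_T}=O(r^{4/3})$ of $|K_e|$, since $d\ge3$.

\paragraph{The error on $\Omega\setminus\mathcal E$.} Consider a cycle with fewer than $d$ edges, all with $w_e\ge rL^{-d^2}$. It satisfies $\delta_T=o(|\pi_C(K)|)$, so $\hK_T$ gives it the correct sign by \eqref{cyc}. Consider next a cycle with $d$ edges, all with $w_e\ge r/L$. Since $\mathcal E$ fails, there are two cases. If one of its edges has $w_e>rL^d$, then $|\pi_C(K)|\ge2^{-d}Lr^d$, and \eqref{cyc} applies again. Otherwise it has a chord with $w_e>rL^{-d^2}$, which splits it into two shorter cycles with correct signs. Thus all cycles of the graph $\{e:w_e\ge r/L\}$ have correct signs. The forest argument in the proof of Proposition \ref{rho}, with a spanning forest of this graph and $\epsilon=2r/L$, gives $\rho(\hK_T,K)\le6r/L=o(r)$.

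\paragraph{The error on $\Omega\cap\mathcal E$.} We need only consider kernels for which this event is not empty. Then $C=\{e:|K_e|\ge r/(2L)\}$ is determined by $K$. Moreover $|K_e|\le2rL^d$ on $C$, and $|K_e|\le2rL^{-d^2}$ off $C$. Let $\sigma=\sgn\pi_C(K)$ and $x_T=2\min_{e\in C}|K_e|/r$. The error is $o(r)$ if $A^\sigma$ is chosen. Otherwise it is at most $x_Tr+o(r)$, because a D-similarity moves the wrong sign to the smallest edge.

In the expansion of the determinant $\mu_V(K)$, each term containing a chord of $C$ is $O(r^dL^{-d})$. Replacing $|K_e|$ by $w_e$ changes the other terms by $o(r^d)$. Hence:
$$
\det A^\sigma=\mu_V(K)+o(r^d),\qquad \det A^{-\sigma}-\det A^{\sigma}=4\sigma(-1)^d|\pi_C(K)|+o(r^d).
$$
With $\widetilde\mu_s$ as in the proof of Proposition \ref{main}, and $\widetilde\mu_\emptyset=1$:
$$
\widehat u_V-\widetilde\mu_V=\sum_{\emptyset\ne s\subseteq V}\widetilde\mu_{V\setminus s}\prod_{i\in s}(K_{ii}-\bar X_i)=O(\delta_T\,rL^d+\delta_T^2)=o(r^d).
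$$
Here we used $\widetilde\mu_{V\setminus\{i\}}=\mu_{V\setminus\{i\}}(K)+O(\delta_T)=O(rL^d)$, which follows from \eqref{acc} and \eqref{range}. Let $Y_T=\sigma(-1)^d\sqrt T(\widetilde\mu_V-\mu_V(K))$. Since $|\pi_C(K)|\ge(x_Tr/2)^d$, a wrong choice requires $Y_T\ge2^{1-d}x_T^d-o(1)$. The risk divided by $r$ is therefore at most:
\begin{equation}\label{last}
x_T\,\PP\big[Y_T\ge2^{1-d}x_T^d-o(1)\big]+o(1).
\end{equation}

The variable $Y_T$ is a normalized sum of $T$ i.i.d. centered variables, each with range at most one. The off-diagonal entries of $K$ are $o(1)$, so their variance is at most $\prod_iK_{ii}(1-K_{ii})+o(1)\le4^{-d}+o(1)$. Take any sequence of such kernels, and a subsequence along which this variance converges and $x_T\to x\in[0,\infty]$. If $x=0$, then \eqref{last} tends to zero. If $x=\infty$, it tends to zero by Hoeffding's inequality. In the remaining case, the central limit theorem for bounded triangular arrays shows that its upper limit is at most $x\Phi(-2x^d)$. This matches the lower bound. \qed

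\end{document}
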